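# How Often Can Evaluation Loss Peak along Ideal Paths of Logistic Gradient Descent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a classifier is trained further on new data, its loss on held-out samples can rise and then recover. For logistic gradient descent (GD) initialized at scale $R$, Xiao and Jia (2026) explain one such peak, of height proportional to $R$, through a piecewise linear *ideal path*. We ask how many peaks one path can have and how high they can be. With features and the normalized initialization in the unit ball, we show that the worst-case number of peaks of height $hR$ is $\Theta(h^{-2}+h^{-1}\sqrt{\log S})$, where $S$ is the duration of the margin-growth stage. The first term comes from the correction stage. It follows from a sharp, dimension-free variation inequality that holds for every convex gradient flow. The order of the peaks matters in this stage: decreasing heights can decay as slowly as $k^{-1/2}$, whereas increasing heights must have a bounded sum of squares. During margin growth, the largest possible sum of heights is $(1+o(1))\sqrt{(\log S)/8}$. Given a long enough window, a three-dimensional problem with no training errors can follow any continuous evaluation-loss curve with values in $[0,1]$.

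## 1. Introduction

A model reused for a new task is often monitored on samples that do not enter its updates. The loss on these samples can rise sharply and then recover, and an observer must decide whether the recovery will last. For separable logistic regression, convergence theory identifies the limiting direction of the parameter (Soudry et al. 2018). It does not say how many relapses can occur on the way.

Xiao and Jia (2026) make this intermediate behavior accessible when the initialization is large. After division by the initialization scale $R$, GD converges to an ideal path that first corrects negative margins and then increases the smallest margin. They exhibit paths on which the evaluation loss vanishes at both ends and has one peak of order $R$ in between.

We ask how often this can happen along a single path. One could bound the number of peaks by counting linear segments or by estimating the length of the path, but such bounds depend on the sample size or the dimension. We obtain sharp bounds that depend on neither. The two stages obey different laws. Correction allows only a fixed number of peaks of a given height, however long it lasts. Margin growth can keep producing them.

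### 1.1 Contributions

- We prove that the worst-case number of peaks of normalized height $h$ is of order $h^{-2}+h^{-1}\sqrt{\log S}$, uniformly in both parameters (see Section 2).

- For a correction path that stays within distance $D$ of its start, we show that any $m$ successive changes of the evaluation loss have total size at most $D\sqrt{2m-1}$. The constant is optimal for every $m$. The largest number of peaks of height $h$ is at least $\lfloor D^2/h^2-1/2\rfloor$ and, if positive, less than $D^2/h^2-1/4$. We also characterize the attainable sequences of evaluation margins exactly (see Section 3).

- For margin growth, we determine the largest sum of peak heights, including its leading constant, and realize arbitrary loss curves in dimension three (see Section 4).

- We transfer these results to fixed-step GD. For small steps, the variation inequality holds for the iterates themselves, at every initialization scale (see Section 5).

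### 1.2 Related Work

**Nonmonotone evaluation loss.** The closest work is Xiao and Jia (2026), whose path construction and convergence theorem we use. They compute the limiting maximum of the evaluation loss and give examples with one peak. Repeated forgetting and temporary loss of performance have been documented in neural networks (Toneva et al. 2019, De Lange et al. 2023). Chen et al. (2021) design regression risk curves with prescribed rises and falls as the number of features varies. Large steps can make the logistic training loss oscillate (Wen et al. 2026). The peaks studied here occur over time in a fixed model and persist for arbitrarily small steps.

**Self-contracted curves and path length.** Convex gradient flows are self-contracted (Daniilidis et al. 2010), and so is GD with a small step (Böhm and Daniilidis 2020, Gupta et al. 2021). Such curves have length at most a dimension-dependent multiple of their diameter (Manselli and Pucci 1991, Daniilidis et al. 2015). Gupta et al. (2021) also give bounds in terms of a condition number $\kappa$, including order $\sqrt{\log\kappa}$ for quadratics. Durand-Cartagena and Lemenant (2019) realize sufficiently regular, strongly self-contracted curves as gradient flows of convex functions. Our realizations must use the homogeneous losses generated by finite separable data.

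**Weak convergence.** In a Hilbert space, the gradient flow of a convex function with a minimizer converges weakly (Bruck 1975), but it need not converge in norm (Baillon 1978). Our variation inequality gives a sharp bound on the fluctuations in Bruck's theorem, analogous to Doob's upcrossing inequality. We have not found it in the literature. Its proof starts from the negative-type identity of Schoenberg (1938). Our correction paths borrow from Hundal (2004) the idea of steering a vector through orthogonal directions by many small projections. Our energy estimate for margin growth adapts the classical time-weighted estimate for convex flows (Brézis 1973).

## 2. Peaks along the Ideal Path

### 2.1 Logistic GD and its ideal path

Let $z_1,\dots,z_n\in\mathbb R^d$ be signed training features with weights $p_i>0$ summing to one. All data sets below are strictly separable, meaning that some vector has positive inner product with every $z_i$. GD with step size $\eta$ is

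$$w_{k+1}=w_k-\eta\nabla L(w_k),\qquad L(w)=\sum_i p_i\log(1+e^{-z_i^\top w}).$$

Put

$$H(x)=\sum_i p_i[-z_i^\top x]_+,\qquad b(x)=\min_i z_i^\top x,\qquad C=\{x:b(x)\ge0\}.$$

The *correction path* solves $\dot y\in-\partial H(y)$ with $y(0)=u_0$. It first reaches $C$ at a time $\tau_*$ and then stays at $E=y(\tau_*)$. The *margin-growth path* solves

$$\dot x_E\in\operatorname{conv}\{z_i:z_i^\top x_E=b(x_E)\},\qquad x_E(0)=E.$$

The ideal path is $P(r)=y(r)$ for $r\le\tau_*$ and $P(r)=x_E(r-\tau_*)$ afterwards. We use two results of Xiao and Jia (2026).

**(F1)** (Their Proposition 1 and Appendix A.) The time $\tau_*$ is finite. Both inclusions have unique solutions, which consist of finitely many linear pieces. Almost everywhere, $\frac{d}{ds}b(x_E)=\|\dot x_E\|^2$.

**(F2)** (Their Theorem 2.) Fix $\eta>0$ and let $w_0=Ru_0+o(R)$. One can assign increasing, unbounded times $r_{R,k}$ to the iterates, starting at zero and with gaps at most $\eta/R$, so that the linear interpolation of $w_k/R$ converges to $P$ uniformly on bounded intervals as $R\to\infty$.

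Replacing $u_0$ by $\lambda u_0$, with $\lambda>0$, replaces $P(r)$ by $\lambda P(r/\lambda)$. Multiplying all training features by a positive constant changes only the speed of the path.

### 2.2 Evaluation loss and its peaks

Take finitely many signed evaluation features with $\|a_j\|\le1$ and weights $\rho_j>0$ summing to one. Define

$$L_{\rm ev}(w)=\sum_j\rho_j\log(1+e^{-a_j^\top w}),\qquad H_{\rm ev}(x)=\sum_j\rho_j[-a_j^\top x]_+ .$$

We have $0\le L_{\rm ev}(Rx)-RH_{\rm ev}(x)\le\log2$. By (F2), $H_{\rm ev}\circ P$ is therefore the limit of the evaluation loss divided by $R$.

A function $g$ has *peaks of heights* $h_1,\dots,h_N>0$ if there are times $t_0<\dots<t_{2N}$ with

$$g(t_{2k-1})\ge h_k+\max\{g(t_{2k-2}),g(t_{2k})\},\qquad 1\le k\le N .$$

This property is preserved when heights are lowered. It is also preserved when peaks are discarded, by keeping the lowest valley between two retained peaks.

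Our upper bounds apply to all peaks of $H_{\rm ev}\circ P$. Our constructions give *complete peaks*: there is a single evaluation feature $a$, and

$$a^\top P(t_{2k})>0\quad(0\le k\le N),\qquad a^\top P(t_{2k-1})<-h_k\quad(1\le k\le N).$$

The loss thus returns to zero between complete peaks.

To compare entire curves, we call two continuous functions on compact intervals *$\delta$-close* if they differ by at most $\delta$ after time changes. A time change is a continuous nondecreasing map from a common compact interval onto the function's domain.

### 2.3 The number of peaks

Let $N(h,S)$ be the largest number of peaks of height $h$ that $H_{\rm ev}\circ P$ can have on $[0,\tau_*+S]$. The maximum is over all dimensions, all weighted training data with $\|z_i\|\le1$, all $\|u_0\|\le1$, and all evaluation sets.

**Theorem 1 (Number of peaks).** *There is an absolute constant $c>0$ such that, for $0<h\le1/8$ and $S\ge1$,*

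$$c\left(\frac1{h^2}+\frac{\sqrt{\log S}}h\right)\le N(h,S)\le5\left(\frac1{h^2}+\frac{\sqrt{\log S}}h\right).$$

*The lower bound is attained with complete peaks.*

Each term comes from one stage. The next two sections treat the stages separately and give sharper statements.

## 3. Peaks during Correction

### 3.1 A Dimension-Free Variation Inequality

A sequence or curve is *self-contracted* if $\|x_j-x_k\|\le\|x_i-x_k\|$ whenever $i\le j\le k$. Its *displacement* is its largest distance from its first point. Correction paths are self-contracted, and their displacement is at most $2\operatorname{dist}(u_0,C)\le2\|u_0\|$ (Appendix A).

**Theorem 2 (Variation of the evaluation loss).** *Suppose the correction path has displacement at most $D$. For all times $t_0\le\dots\le t_m$ and weights $0\le\lambda_1\le\dots\le\lambda_m$,*

$$\sum_{k=1}^m\lambda_k\,\bigl|H_{\rm ev}(y(t_k))-H_{\rm ev}(y(t_{k-1}))\bigr|\le D\left(\sum_{k=1}^m\lambda_k^2+\sum_{k=1}^{m-1}\lambda_k\lambda_{k+1}\right)^{1/2}.\tag{1}$$

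For unit weights, the right-hand side is $D\sqrt{2m-1}$. The parameter itself can make $m$ moves of size close to $D$, but no evaluation set can register them all at that size.

**Corollary 3.** *Suppose $H_{\rm ev}\circ y$ has peaks of heights $h_1,\dots,h_N$, with $N\ge1$, and the displacement is at most $D$.*

*(a) If all heights equal $h$, then $N<D^2/h^2-1/4$.*

*(b) The $k$th largest height is less than $D/\sqrt k$.*

*(c) Along every nondecreasing subsequence of the heights, the sum of squares is at most $D^2$.*

### 3.2 Attainable Loss Curves

The proof of Theorem 2 uses only self-contractedness. The next result shows that logistic data impose no further restriction on a single evaluation margin.

**Theorem 4 (Realization by logistic data).** *Let $x_0,\dots,x_m$ be a self-contracted sequence in a Euclidean space, with displacement at most $D$, where $D>0$. Let $\|a\|\le1$, $\beta\in\mathbb R$, and $\mu_k=a^\top x_k+\beta$. Fix $\delta>0$.*

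*(a) There are a correction path $y$ with displacement at most $D$ and a feature $\|a'\|\le1$ such that $a'^\top y$ on $[0,\tau_*]$ is $\delta$-close to the linear interpolation of $\mu_0,\dots,\mu_m$.*

*(b) If $\beta=0$ and $1\ge\|x_0\|\ge\dots\ge\|x_m\|$, the displacement requirement can be replaced by $\|u_0\|\le1$.*

Conversely, sampling a correction path gives a self-contracted sequence with no larger displacement. The lists $(\mu_k)$ in Theorem 4 are therefore exactly the limits of margin lists observed during correction. Indeed, after translating $x_0$ to zero, the hypotheses are linear constraints on the Gram matrix of $a,x_1,\dots,x_m$, and they define a compact set. In particular, attainability is a semidefinite feasibility problem.

**Corollary 5.** *Correction paths have the following properties.*

*(a) For every $m$ and every choice of weights, the right-hand side of (1) is the supremum of its left-hand side.*

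*(b) If $N\le D^2/h^2-1/2$, some path with displacement at most $D$ has $N$ complete peaks of height $h$.*

*(c) Some path with $\|u_0\|\le1$ has complete peaks of heights $h_1,\dots,h_N$, in this order, provided that*

$$\sum_k h_k^2<1\qquad\text{or}\qquad h_k\le\frac1{3\sqrt k}\ \text{ for all }k.$$

*(d) Let $1/2<\alpha\le1$ and $K_\alpha=(1-2^{1/2-\alpha})^{-1}$. Suppose $g:[0,1]\to[0,1]$ satisfies $|g(s)-g(t)|\le|s-t|^\alpha$. For every $\delta>0$, it is $\delta$-close to some $H_{\rm ev}\circ y$ with $\|u_0\|\le K_\alpha$. For $0<\alpha<1/2$, no finite constant has this property.*

Corollaries 3 and 5(c) determine the possible collections of heights up to a constant factor. With $\|u_0\|\le1$, the $k$th largest height must be below $2/\sqrt k$, and every collection bounded by $1/(3\sqrt k)$ occurs.

They also show that loss curves cannot in general be reversed in time. The heights $1/(3\sqrt k)$, $1\le k\le N$, occur in decreasing order from the unit ball. In increasing order, they require $\|u_0\|\ge\frac16\sqrt{\log N}$.

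### 3.3 Proof Sketch

A signed sum of path increments is a linear combination of path points whose coefficients sum to zero. Its squared norm depends only on pairwise distances. Distances to a fixed later point are monotone, so summation by parts bounds the contribution of each point by a multiple of $D^2$. This gives (1).

For the converse, we join consecutive points by polygonal arcs close to semicircles, each in a new dimension. Every edge then has the rest of the polygon ahead of it. One extra coordinate makes the corresponding half-spaces pass through the origin, so that the edges can serve as training features. With rapidly decreasing weights, the flow corrects these features one at a time and follows the polygon.

## 4. Peaks during Margin Growth

### 4.1 The Sharp Growth Rate

The margin-growth path is also self-contracted, but its displacement is unbounded. It stays at bounded distance from the maximum-margin ray, so one might still expect a bound like Corollary 3 with $\|E\|$ in place of $D$. No such bound holds.

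**Theorem 6 (Peaks after correction).** *Consider margin-growth paths with $\|z_i\|\le1$ and $\|E\|\le1$.*

*(a) For $S\ge1$, any peaks of $H_{\rm ev}\circ x_E$ on $[0,S]$ satisfy*

$$\sum_k h_k\le\sqrt{\frac{\log S}8}+\frac52 .$$

*(b) For fixed $0<h<1$ and $S\to\infty$, there are paths in $\mathbb R^3$ with at least*

$$\frac{1-h-o(1)}h\sqrt{\frac{\log S}8}$$

*complete peaks of height $h$ on $[0,S]$.*

*(c) For every continuous $g:[0,1]\to[0,1]$ and $\delta>0$, there are a path in $\mathbb R^3$ and a window $[0,S]$ on which $H_{\rm ev}\circ x_E$ is $\delta$-close to $g$.*

*In (b) and (c), $b(E)>0$, so $u_0=E$ gives an ideal path with no training errors at any time.*

Taking $h$ small in (b) shows that the constant $1/\sqrt8$ in (a) is optimal. The data in (b) depend on $S$, as they must, because each path has finitely many pieces.

### 4.2 Proof Sketch

Let $v_*$ be the minimum-norm point of $\operatorname{conv}\{z_i\}$. The offset $\xi(s)=x_E(s)-sv_*$ satisfies $\int s\|\dot\xi\|^2ds\le1/2$, so its length up to time $S$ is at most $1+\sqrt{(\log S)/2}$. The drift $sv_*$ moves each margin monotonically. Only about half of the offset's length can therefore go into repeated decreases of the loss.

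For the constructions, we prescribe a planar curve that moves slowly in logarithmic time on a shrinking circle. We choose a third coordinate so that, among all velocities of the resulting curve, the current one has the smallest margin. These velocities then serve as the training features.

## 5. Consequences for Fixed-Step GD

Write $\Lambda=\frac14\lambda_{\max}(\sum_ip_iz_iz_i^\top)$, which is a Lipschitz constant for $\nabla L$.

**Corollary 7.** *(a) Suppose $\eta\Lambda\le1$. For every $w_0$ and $K$, Theorem 2 and Corollary 3 hold for the sequence $L_{\rm ev}(w_0),\dots,L_{\rm ev}(w_K)$, with $D=\max_{k\le K}\|w_k-w_0\|$.*

*(b) Suppose an ideal path has complete peaks of heights $h_1,\dots,h_N$. Fix any $\eta>0$ and let $w_0=Ru_0+o(R)$. There is $c>0$ such that, for all large $R$, some iterations $k_0<\dots<k_{2N}$ satisfy*

$$L_{\rm ev}(w_{k_{2j-1}})\ge h_jR,\qquad L_{\rm ev}(w_{k_{2j}})\le e^{-cR}.$$

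The upper bounds also pass to every fixed step size in the limit. By (F2), GD peaks of heights $h_kR$ on a fixed window give ideal peaks of heights $h_k-o(1)$.

The proof of Theorem 2 applies to any self-contracted curve in a Hilbert space. Along a convex gradient flow with displacement $D>0$, a unit linear functional therefore makes fewer than $2D^2/h^2$ successive moves of size $h$. This is the quantitative form of weak convergence mentioned in Section 1.2.

## 6. Conclusion

A peak of order $R$ can recur along an ideal path, subject to limits that do not involve the dimension or the sample size. Correction allows about $(D/h)^2$ peaks of height $h$. Margin growth allows a number proportional to $\sqrt{\log S}/h$, already in dimension three.

These are worst-case results. The extremal correction problems have very unequal weights, and successive peaks during margin growth take geometrically longer. We have not settled the endpoint $\alpha=1/2$ in Corollary 5(d).

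## Appendix A. Upper Bounds for Correction

**Lemma 8 (Signed sums of increments).** *Let $x_0,\dots,x_m$ be self-contracted with displacement at most $D$. For real numbers $\sigma_1,\dots,\sigma_m$, with $\sigma_0=\sigma_{m+1}=0$,*

$$\Bigl\|\sum_{k=1}^m\sigma_k(x_k-x_{k-1})\Bigr\|^2\le D^2\sum_{k=1}^m|\sigma_k-\sigma_{k+1}|\max_{j\le k}|\sigma_j| .$$

*Proof.* Put $c_k=\sigma_k-\sigma_{k+1}$ and $d_{jk}=\|x_j-x_k\|^2$. The vector on the left is $\sum_{k=0}^mc_kx_k$, and $\sum_kc_k=0$. Expanding the squared distances and then summing by parts in $j$ gives

$$\Bigl\|\sum_{k=0}^mc_kx_k\Bigr\|^2=-\sum_{j<k}c_jc_kd_{jk}=\sum_{k=1}^mc_k\sum_{j=1}^k\sigma_j(d_{j-1,k}-d_{jk}).$$

For fixed $k$, the differences $d_{j-1,k}-d_{jk}$ are nonnegative and sum to $d_{0k}\le D^2$. The inner sum thus has absolute value at most $D^2\max_{j\le k}|\sigma_j|$. $\square$

*Proof of Theorem 2.* For every point $x$, the subgradient inequality gives

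$$\frac12\frac d{d\tau}\|y(\tau)-x\|^2\le H(x)-H(y(\tau))\quad\text{almost everywhere}.$$

The value of $H$ is nonincreasing along its flow. Taking $x=y(t)$ with $t\ge\tau$ shows that $y$ is self-contracted. Taking $x\in C$ shows that $\|y(\tau)-x\|\le\|u_0-x\|$. Hence the displacement is at most $2\operatorname{dist}(u_0,C)$, and $\|E\|\le\|u_0\|$.

Let $x_k=y(t_k)$. This sequence is self-contracted, and $\|x_k-x_0\|\le\|x_k-u_0\|\le D$. For one evaluation feature $a$, choose $\sigma_k=\pm\lambda_k$ with the sign of $a^\top(x_k-x_{k-1})$. Then

$$\sum_k\lambda_k|a^\top(x_k-x_{k-1})|\le\Bigl\|\sum_k\sigma_k(x_k-x_{k-1})\Bigr\| .$$

With $\lambda_{m+1}=0$, we have $|\sigma_k-\sigma_{k+1}|\le\lambda_k+\lambda_{k+1}$ and $\max_{j\le k}|\sigma_j|=\lambda_k$. Lemma 8 bounds the last norm by the right-hand side of (1). The loss of each sample is a 1-Lipschitz function of its margin, so averaging over the evaluation features proves (1). $\square$

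*Proof of Corollary 3.* Unit weights and $m=2N$ give $2Nh\le D\sqrt{4N-1}$. Thus $D^2/h^2\ge4N^2/(4N-1)>N+1/4$, which is (a). For (b), retain the $k$ highest peaks, lower them to a common height, and apply (a). For (c), retain the subsequence and set $\lambda_{2k-1}=\lambda_{2k}=h_k$. Then (1) gives $2\sum h_k^2\le D(4\sum h_k^2)^{1/2}$. $\square$

## Appendix B. Constructions for Correction

### B.1 From sequences to polygons

Call a polygon with vertices $X_0,\dots,X_n$ and nonzero edges $\Delta_i=X_i-X_{i-1}$ *advancing* if

$$\Delta_i^\top(X-X_i)\ge0\qquad\text{for all }i\text{ and all }X\in\{X_i,\dots,X_n,0\}.$$

**Lemma 9 (Polygonal lifting).** *Suppose $x_0,\dots,x_m\in\mathbb R^d$ satisfy*

$$\|x_k-x\|<\|x_{k-1}-x\|\qquad\text{for all }k\ge1\text{ and }x\in\{x_k,\dots,x_m,0\}.\tag{2}$$

*Let $D$ be their displacement and let $\delta>0$. There is an advancing polygon in $\mathbb R^d\times\mathbb R^m$ that starts at $(x_0,0)$ and has displacement at most $D+\delta$. Its projection on $\mathbb R^d$ traverses the segments $[x_{k-1},x_k]$ in order, without backtracking.*

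*Proof.* For a large integer $\nu$, put $\vartheta=\pi/\nu$ and $q=\cos^\nu\vartheta$. Then $q\to1$ as $\nu\to\infty$. Fix $k$, let $f$ be the $k$th new basis vector, and set

$$e=\frac{x_k-x_{k-1}}{\|x_k-x_{k-1}\|},\qquad o=\frac{qx_{k-1}+x_k}{1+q},\qquad r=\frac{\|x_k-x_{k-1}\|}{1+q}.$$

The point $o$ tends to the midpoint of the segment. By (2), for large $\nu$ and every $k$,

$$e^\top(x-o)\ge0\qquad\text{for }x\in\operatorname{conv}\{x_k,\dots,x_m,0\}.\tag{3}$$

The $k$th arc has vertices

$$V_j=o+r\cos^j\vartheta\,\bigl(-\cos(j\vartheta)\,e+\sin(j\vartheta)\,f\bigr),\qquad0\le j\le\nu .$$

Thus $V_0=x_{k-1}$ and $V_\nu=x_k$. Its edges are

$$V_j-V_{j-1}=r\cos^{j-1}\vartheta\,\sin\vartheta\;T_j,\qquad T_j=\sin(j\vartheta)\,e+\cos(j\vartheta)\,f .$$

Since $T_j^\top e\ge0$, the projection does not backtrack.

We have $T_j\perp V_j-o$. For $l\ge j$, it follows that

$$T_j^\top(V_l-V_j)=r\cos^l\vartheta\,\sin((l-j)\vartheta)\ge0 .$$

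If $X$ is the origin or lies on a later arc, then $f^\top X=0$, and (3) applies to its projection. Hence $T_j^\top(X-V_j)=\sin(j\vartheta)\,e^\top(X-o)\ge0$. The concatenation of the arcs is therefore advancing.

As $\nu\to\infty$, the $k$th arc converges uniformly to a semicircle with diameter $[x_{k-1},x_k]$. Above $(1-t)x_{k-1}+tx_k$, this semicircle has squared height $t(1-t)\|x_k-x_{k-1}\|^2$. The squared distance from that point to $x_0$ equals

$$(1-t)\|x_{k-1}-x_0\|^2+t\|x_k-x_0\|^2\le D^2.$$

This proves the displacement bound for large $\nu$. $\square$

### B.2 From polygons to training data

**Lemma 10 (Following an advancing polygon).** *Let $X_0,\dots,X_n$ be advancing and let $\zeta_0\ge0$. Define $\zeta_i\ge\zeta_{i-1}$ by*

$$\zeta_i(\zeta_i-\zeta_{i-1})=-\Delta_i^\top X_i,$$

*and set $W_i=(X_i,\zeta_i,0)$. For every $\delta>0$, some strictly separable data have a correction path from $W_0$ that is $\delta$-close to the polygon $W_0,\dots,W_n$. Moreover, $\zeta_n-\zeta_0=O(1/\zeta_0)$ as $\zeta_0\to\infty$.*

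*Proof.* The advancing condition at $X=0$ gives $-\Delta_i^\top X_i\ge0$. So $\zeta_i$ is well defined, and the last assertion follows from $\zeta_i\ge\zeta_0$.

Put $\bar z_i=W_i-W_{i-1}$. By construction, $\bar z_i^\top W_i=0$. For $l\ge i$,

$$\bar z_i^\top W_l=\Delta_i^\top(X_l-X_i)+(\zeta_i-\zeta_{i-1})(\zeta_l-\zeta_i)\ge0 .\tag{4}$$

For $0<\epsilon<1$, obtain $z_i$ from $\bar z_i$ by replacing its last coordinate with $\epsilon$. The last basis vector strictly separates these features, and the replacement does not affect margins on the polygon. Give $z_i$ weight $\epsilon^i$. We omit the normalization of the weights, since it only rescales time.

Let $W(\tau)$ traverse edge $i$ with velocity $\epsilon^i\bar z_i$, taking time $\epsilon^{-i}$, and let it remain at $W_n$ after the last edge. In the interior of edge $i$, sample $i$ has negative margin. By (4), no earlier sample does. Hence

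$$\sum_{j:\,z_j^\top W<0}\epsilon^jz_j=\dot W+\mathcal E,\qquad\|\mathcal E\|=O(\epsilon^{i+1}),$$

with a constant independent of $\epsilon$. The left-hand side belongs to $-\partial H(W)$. At $W_n$ all margins are nonnegative, so we may take $\mathcal E=0$ from then on.

Monotonicity of $\partial H$ gives $\frac12\frac d{d\tau}\|y-W\|^2\le\|\mathcal E\|\,\|y-W\|$. Consequently,

$$\sup_{\tau\ge0}\|y(\tau)-W(\tau)\|\le\int_0^\infty\|\mathcal E\|\,d\tau=O(\epsilon).$$

Both paths are eventually constant, so a small $\epsilon$ gives the claim. $\square$

*Proof of Theorem 4.* For (a), translate the sequence so that $x_m=0$, adjusting $\beta$. The norms $\|x_k\|$ are then nonincreasing, as they are by assumption in (b). Appending the coordinate $\delta_1(m-k)$ to $x_k$ gives (2), with an arbitrarily small perturbation. Apply Lemmas 9 and 10.

For (a), extend $a$ by $\beta/\zeta_0$ in the $\zeta$ coordinate and by zeros elsewhere. Divide by $(1+\beta^2/\zeta_0^2)^{1/2}$ to obtain $a'$. As $\zeta_0\to\infty$, the $\zeta$ coordinate contributes a vanishing amount to the displacement. Also, $a'^\top W$ converges uniformly to $\beta$ plus the margin of $a$ at the projected point. Choose $\delta_1$, the polygon, $\zeta_0$, and $\epsilon$, in that order. The margin error and the excess of the displacement over $D$ become arbitrarily small. Multiplying $u_0$ by a factor close to one removes the excess.

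For (b), take $\zeta_0=0$ and extend $a$ by zeros. Then $\|u_0\|^2\le1+m^2\delta_1^2$, and the same rescaling gives $\|u_0\|\le1$. $\square$

### B.3 Proof of Corollary 5

Symbols $e_k$, $e'_k$, and $e_I$ denote mutually orthonormal vectors. To obtain complete peaks, it suffices to apply Theorem 4, with accuracy smaller than $\delta$, to the margins

$$\mu_{2k}=\delta,\qquad\mu_{2k-1}=-h_k-\delta,\tag{5}$$

for some $\delta>0$.

**Part (a).** The regular simplex $x_k=De_k/\sqrt2$, $0\le k\le m$, is self-contracted with displacement $D$. Put $v=\sum_k(-1)^k\lambda_k(x_k-x_{k-1})$. With $\lambda_0=\lambda_{m+1}=0$,

$$\|v\|^2=\frac{D^2}2\sum_{k=0}^m(\lambda_k+\lambda_{k+1})^2 ,$$

which is the square of the right-hand side of (1). If $v\ne0$, take $a=v/\|v\|$ and $\beta=-2D$. All margins are negative, so the loss is minus the margin. Its weighted variation is at least $a^\top v=\|v\|$. Theorem 4(a) completes the argument.

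**Part (b).** Use the same simplex with $m=2N$ and the margins (5) with $h_k=h$. Let $\beta$ be their mean and put $a=(\sqrt2/D)\sum_k(\mu_k-\beta)e_k$. Then

$$\|a\|^2=\frac{(h+2\delta)^2}{D^2}\cdot\frac{2N(N+1)}{2N+1}.$$

The last factor is strictly less than $N+1/2$. Hence $\|a\|\le1$ for small $\delta$.

**Part (c).** If $\sum h_k^2<1$, apply Theorem 4(b) with $x_k=e_k$ and $a=\sum_k\mu_ke_k$.

Now suppose $h_k\le1/(3\sqrt k)$. For $1\le j\le2N+1$, put $m_j=2\mu_{j-1}$. Because $2h_k<(2k)^{-1/2}$, a small $\delta$ ensures that

$$|m_j|\le j^{-1/2},\qquad|m_{j+1}-m_j|\le j^{-1/2}.$$

Consider the unit vectors

$$x_j=\frac12\Bigl(m_je_0+\sqrt{3/j}\,(e_1+\dots+e_j)+\sqrt{1-m_j^2}\;e'_j\Bigr).$$

For $j<l$, we have $4x_j^\top x_l=m_jm_l+3\sqrt{j/l}$. Thus, for $j+1<l$,

$$4(x_{j+1}-x_j)^\top x_l\ge\frac1{\sqrt l}\left(\frac3{\sqrt j+\sqrt{j+1}}-\frac1{\sqrt j}\right)\ge0 .$$

Also $x_{l-1}^\top x_l\le x_l^\top x_l$. The sequence is therefore self-contracted. Theorem 4(b) applies with $a=e_0$.

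**Part (d).** Fix $J$ and put $\omega_i=2^{-i(\alpha-1/2)}$, so that $\sum_{i\ge0}\omega_i=K_\alpha$. Let $I_i(t)$ be the half-open dyadic interval of length $2^{-i}$ containing $t$. For $t\in[0,1)\cap2^{-J}\mathbb Z$, define

$$x(t)=\sum_{i=0}^J\sqrt{\omega_i}\,e_{I_i(t)} .$$

These vectors have a common squared norm at most $K_\alpha$. The inner product $x(s)^\top x(t)$ is nondecreasing in $s\le t$, so the sequence is self-contracted.

Let $c_I$ be the value of $g$ at the left endpoint of $I$ minus its value at the left endpoint of the parent of $I$. Set $c_{[0,1)}=g(0)$. At level $i$, $|c_I|\le2^{-i\alpha}$. The vector

$$a=-\sum_{i=0}^J\omega_i^{-1/2}\sum_{|I|=2^{-i}}c_Ie_I$$

satisfies $a^\top x(t)=-g(t)$ and $\|a\|^2\le\sum_i2^{i(1-2\alpha)}/\omega_i\le K_\alpha$. Apply Theorem 4(b) to $x(t)/\sqrt{K_\alpha}$ and $a/\sqrt{K_\alpha}$, and multiply $u_0$ by $K_\alpha$. Taking $J$ large proves the first assertion.

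For $\alpha<1/2$, the triangle wave with $N$ peaks of height $(2N)^{-\alpha}$ satisfies the Hölder condition. By Corollary 3, a bound $K$ on $\|u_0\|$ would force $4K^2\ge N(2N)^{-2\alpha}$ for all $N$. This is impossible. $\square$

## Appendix C. Proofs for Margin Growth

### C.1 The upper bound

**Lemma 11 (Energy of the offset).** *Let $v_*$ be the minimum-norm point of $\operatorname{conv}\{z_i\}$, and put $\xi(s)=x_E(s)-sv_*$. For every $S\ge0$,*

$$\|\xi(S)\|^2+2\int_0^Ss\|\dot\xi(s)\|^2ds\le\|E\|^2 .$$

*Proof.* Write $v=\dot x_E$, and put

$$\Gamma=v_*^\top x_E-b(x_E),\qquad\sigma=v_*^\top(v-v_*).$$

Since $v_*$ is a convex combination of features, $\Gamma\ge0$. Its minimality gives $\sigma\ge0$. Using $v^\top x_E=b(x_E)$ and (F1), we obtain almost everywhere

$$\dot\Gamma=-\|\dot\xi\|^2-\sigma,\qquad\frac12\frac d{ds}\|\xi\|^2=-\Gamma-s\sigma .$$

The derivative of $\frac12\|\xi\|^2+s\Gamma$ is therefore $-s\|\dot\xi\|^2-2s\sigma$. Integration proves the claim. $\square$

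*Proof of Theorem 6(a).* We have $\|\dot\xi\|^2=\|v\|^2-\|v_*\|^2-2\sigma\le1$. Lemma 11 gives $\|\xi\|\le1$. Together with Cauchy–Schwarz on $[1,S]$, it bounds the length of $\xi$ on $[0,S]$ by

$$\ell=1+\sqrt{(\log S)/2}.$$

Fix an evaluation feature $a$. Since $|a^\top\xi|\le1$, the total increase and total decrease of $a^\top\xi$ are each at most $\ell/2+1$. The loss of this sample is $[-a^\top\xi(s)-s\,a^\top v_*]_+$.

If $a^\top v_*\le0$, the total decrease of this loss is at most the total increase of $a^\top\xi$. If $a^\top v_*>0$, its total increase is at most the total decrease of $a^\top\xi$. The loss is nonnegative and starts at a value at most one, so its total decrease exceeds its total increase by at most one.

In both cases the total decrease is at most $\ell/2+2$. Averaging gives the same bound for $H_{\rm ev}\circ x_E$, and the sum of the peak heights is at most its total decrease. $\square$

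### C.2 Realizing slowly varying curves

**Lemma 12 (Slow curves in dimension three).** *Fix $0<B<\varrho<1$ and $c>0$ with $c^2<1-B^2/\varrho^2$. There is $K=K(B,\varrho,c)$ with the following property. Suppose $\chi\in C^2(\mathbb R)$ satisfies*

$$|\chi|\le B,\qquad|\chi'|\le c,\qquad|\chi''|\le A,$$

*where $A\ge1$. Suppose $T=\log(1+S)\ge KA^2$, and put $\omega=\sqrt{(1-\varrho^2)/(2T)}$.*

*For every $\delta>0$, there are strictly separable data in the unit ball of $\mathbb R^3$ and a point $E$, with $b(E)>0$ and $\|E\|^2=1+\omega$, such that the first coordinate of $x_E(s)$ is within $\delta$ of $\chi(\omega\log(1+s))$ on $[0,S]$.*

*Proof.* Constants below depend only on $B,\varrho,c$. Taking $K$ large makes $A\omega$ as small as required, and in particular gives $\omega<1/2$.

**A planar curve.** For $0\le\theta\le T$, define

$$Y(\theta)=\Bigl(\chi(\omega\theta),\ \sqrt{1-2\omega^2\theta-\chi(\omega\theta)^2}\Bigr).$$

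Its second coordinate satisfies $Y_2^2\ge\varrho^2-B^2$. Differentiation gives $Y'=\omega\chi'\,(1,-\chi/Y_2)-(0,\omega^2/Y_2)$, and so

$$\|Y'\|\le\frac{c\varrho\,\omega+\omega^2}{\sqrt{\varrho^2-B^2}} .$$

By the assumption on $c$, there is $c_0>0$ such that $\|Y'\|^2\le(1-c_0)\omega^2$ for small $\omega$.

Since $\|Y\|^2=1-2\omega^2\theta$, we have $Y'^\top Y=-\omega^2$ and $Y''^\top Y=-\|Y'\|^2$. The latter identity and $|Y_1''|\le A\omega^2$ give $\|Y''\|\le K_1A\omega^2$ for a constant $K_1$. The two identities also give

$$\kappa:=(Y''-Y')^\top Y=\omega^2-\|Y'\|^2\in[c_0\omega^2,\omega^2].$$

We require $K_1A\omega\le c_0/12$.

**The third coordinate.** For $1\le t\le1+S$, solve

$$\ddot\phi(t)=-\frac{\kappa(\log t)}{t^2\phi(t)},\qquad\phi(1)=\dot\phi(1)=\sqrt\omega .$$

As long as $\dot\phi\ge\sqrt\omega/2$, we have $\phi(t)\ge t\sqrt\omega/2$, and hence

$$\dot\phi\ge\sqrt\omega-\int_1^\infty\frac{2\omega^{3/2}}{t^3}\,dt=(1-\omega)\sqrt\omega>\frac{\sqrt\omega}2 .$$

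The solution therefore exists on the whole interval, with $\sqrt\omega/2\le\dot\phi\le\sqrt\omega$ and $0<\phi(t)\le t\sqrt\omega$. Set $X(t)=(Y(\log t),\phi(t))$.

**The current velocity has the smallest margin.** We claim that

$$\dot X(t)^\top X(t')\ge\dot X(t')^\top X(t')\qquad\text{for all }t,t'\in[1,1+S].\tag{6}$$

Fix $t'$ and let $G(t)=\dot X(t)^\top X(t')$. With $\theta=\log t$ and $u=\log(t'/t)$,

$$t^2G'(t)=\bigl(Y''(\theta)-Y'(\theta)\bigr)^\top\bigl(Y(\theta+u)-Y(\theta)\bigr)-\kappa(\theta)\Bigl(\frac{\phi(t')}{\phi(t)}-1\Bigr).$$

By Taylor's theorem, the first term differs from $-u\|Y'(\theta)\|^2$ by at most $K_1A\omega^3(|u|+u^2/2)$. The factor $\phi(t')/\phi(t)-1$ has the sign of $u$ and absolute value at least $|e^u-1|/2$. Thus

$$-\operatorname{sgn}(u)\,t^2G'(t)\ge\frac{c_0\omega^2}2\left(|e^u-1|-\frac{|u|+u^2/2}6\right).\tag{7}$$

For $u>0$ the right-hand side is nonnegative, so $G$ is nonincreasing for $t<t'$.

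For $t=t'e^U$ with $U>0$, integrating (7) gives

$$G(t)-G(t')\ge\frac{c_0\omega^2}{2t'}\left(\frac{(1-e^{-U})^2}2-\frac16\int_0^Ue^{-v}\Bigl(v+\frac{v^2}2\Bigr)dv\right).$$

Put $U_0=\min\{U,2\}$. The integrand is at most $v$ and has total integral $2$, so the integral is at most $U_0^2/2$. By concavity, $1-e^{-U}\ge(1-e^{-2})U_0/2\ge U_0/\sqrt6$. The expression in parentheses is therefore nonnegative, which proves (6).

**Finitely many features.** Let $Z=\{\dot X(t):1\le t\le1+S\}$ and $b_Z(x)=\min_{z\in Z}z^\top x$. This set is compact. Its elements have squared norm at most $\omega^2+\omega\le1$ and a positive third coordinate. By (6), $\dot X(t)^\top X(t)=b_Z(X(t))$. The point $E=X(1)$ satisfies $\|E\|^2=1+\omega$ and $b_Z(E)=\omega-\omega^2>0$.

Use a finite $\epsilon$-net contained in $Z$ as training data, with any weights. Its minimum margin satisfies $b_Z(x)\le b(x)\le b_Z(x)+\epsilon\|x\|$. Writing $X=X(1+s)$, we have

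$$\dot x_E^\top x_E=b(x_E),\qquad\dot x_E^\top X\ge b_Z(X)=\dot X^\top X,\qquad\dot X^\top x_E\ge b_Z(x_E).$$

Consequently,

$$\frac12\frac d{ds}\|x_E-X\|^2\le b(x_E)-b_Z(x_E)\le\epsilon(2+S).$$

The two curves start at the same point, so a small enough $\epsilon$ proves the lemma. $\square$

### C.3 Proof of Theorem 6(b) and (c)

In applications of Lemma 12, we use the evaluation feature $a=(-1,0,0)$ and multiply $E$ by $(1+\omega)^{-1/2}$. This gives $\|E\|=1$, shortens the window, and multiplies all margins by the same factor. The argument of $\chi$ ranges over $[0,\omega T]$, where $\omega T=\sqrt{(1-\varrho^2)T/2}$.

**Part (b).** Choose $h<B<1$, $\varrho^2=B$, and $c<\sqrt{1-B}$. Take the triangle wave with slopes $\pm c$, maximum $B$, and minimum $h-B$ at the origin. Mollify it slightly to obtain $\chi$. The result has period $2(2B-h)/c$, a negative value at the origin, and a maximum greater than $h$.

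For large $S$ and small $\delta$, Lemma 12 gives one complete peak of height $h$ per period. Their number is at least

$$\left\lfloor\frac{c\sqrt{1-B}}{2B-h}\sqrt{\frac{\log(1+S)}8}\right\rfloor .$$

Letting $B\downarrow h$ and $c\uparrow\sqrt{1-h}$ proves (b).

**Part (c).** Choose $B<1$ and a smooth function $\tilde g:\mathbb R\to[0,B]$, with bounded derivatives, that is within $\delta/2$ of $g$ on $[0,1]$. Fix admissible $\varrho$ and $c$. For a large constant $T_0$, the function $\chi(t)=\tilde g(t/T_0)$ has slope at most $c$. Apply Lemma 12 with $S$ so large that $\omega T\ge T_0$, and end the window when the argument of $\chi$ reaches $T_0$. The errors from the finite net and the rescaling can each be made smaller than $\delta/4$. $\square$

## Appendix D. Proofs of Theorem 1 and Corollary 7

*Proof of Theorem 1.* At most one peak has $t_{2k-2}<\tau_*<t_{2k}$. Every other peak lies within one stage. We have $D\le2$ and $\|E\|\le1$, so Corollary 3(a) and Theorem 6(a) give

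$$N(h,S)\le\frac4{h^2}+1+\frac1h\left(\sqrt{\frac{\log S}8}+\frac52\right).$$

For $h\le1/8$, this implies the stated upper bound.

For the lower bound, Corollary 5(c) gives at least $h^{-2}-1$ complete peaks during correction. Its training features can be scaled into the unit ball.

Next use Lemma 12 with

$$\chi(t)=-2h\cos\frac t{4h},\qquad B=\frac14,\qquad\varrho^2=\frac12,\qquad c=\frac12,\qquad A=\frac1{8h}.$$

The constant $K$ is now absolute. If $T=\log(1+S)\ge K/(64h^2)$, the rescaling in Appendix C.3 leaves an amplitude $2h/\sqrt{1+\omega}>h$. We obtain at least $\lfloor\sqrt T/(16\pi h)\rfloor$ complete peaks of height $h$. Otherwise, $h^{-1}\sqrt{\log S}\le(\sqrt K/8)\,h^{-2}$, and the correction example suffices. Taking the better of the two examples proves the lower bound. $\square$

*Proof of Corollary 7.* GD on a convex function with $\Lambda$-Lipschitz gradient and step size at most $1/\Lambda$ generates a self-contracted sequence (Böhm and Daniilidis 2020, Corollary 3.9; see also Gupta et al. 2021). The logistic loss is 1-Lipschitz in the margin. The arguments of Appendix A therefore apply to the iterates, which proves (a).

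For (b), let $k_j$ be an iteration whose assigned time is nearest to $t_j$. For large $R$ these iterations are strictly increasing, and (F2) gives $w_{k_j}/R\to P(t_j)$. The strict inequalities defining complete peaks then yield $a^\top w_{k_{2j-1}}\le-h_jR$ and $a^\top w_{k_{2j}}\ge cR$ for some $c>0$. The conclusion follows from $-\mu\le\log(1+e^{-\mu})\le e^{-\mu}$. $\square$
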